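\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{One Transposition Can Force Almost Full Dimension in Euclidean Distance Matrix Optimization with Ordinal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Euclidean distance matrix optimization with ordinal constraints (EDMOC) looks for $n$ points in $\R^r$ whose distances follow a given order, ties being allowed. Lu, Zhang and Li proved that a nontrivial solution exists whenever $r\ge n-2$, and observed that in lower dimension all points may be forced to coincide. We show that their bound is asymptotically optimal even for orders that are one step away from the ranking of collinear points. For every large $n$ we construct $n$ points on a line, with distinct distances, such that exchanging two particular consecutive entries of their ranking leaves only the zero solution in every dimension below $n-O(n^{3/4}\log^{1/4}n)$. The two exchanged distances are very different in size, and this is necessary. Over all finite collinear sets, the largest dimension forced by exchanging consecutive distances of ratio at most $\kappa\ge2$ lies between $\Omega(\kappa^{1/2})$ and $O(\kappa^{2/3}\log^{1/3}\kappa)$. Finally, for $n$ uniform random points in the unit square, with high probability, moving any one pair of length at least a fixed constant to the end of the ranking forces dimension $\Omega(\sqrt{n/\log n})$.
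\end{abstract}

\section{Introduction}

A Euclidean distance matrix (EDM) records the squared distances $D_{ij}=\|y_i-y_j\|^2$ of points $y_1,\dots,y_n$. Its embedding dimension is the dimension of the affine hull of these points \cite{Schoenberg}. In nonmetric multidimensional scaling \cite{Kruskal}, and in some models for sensor network localization and molecular conformation \cite{LiQi,LZL}, the order of the $m=n(n-1)/2$ distances is prescribed. Given a symmetric data matrix $\Delta$, this leads to EDM optimization with ordinal constraints (EDMOC)
\begin{equation}\label{edmoc}
\begin{array}{ll}
\min_D & \frac12\|D-\Delta\|^2\\[2pt]
\hbox{s.t.} & D\hbox{ is an EDM of embedding dimension at most }r,\\
& D_{i_1j_1}\ge D_{i_2j_2}\ge\dots\ge D_{i_mj_m}.
\end{array}
\end{equation}
The matrix $D=0$ is always feasible. When nothing else is, one speaks of \emph{crowding}. We study how much crowding a single error in the order can cause. We first recall what is known about the dimension needed to realize an order.

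Lu, Zhang and Li \cite[Section 2.3]{LZL} proved that for $r\ge n-2$ every order admits a feasible matrix whose off-diagonal entries are not all equal. For strict inequalities, the sufficiency of $n-2$ dimensions goes back to Guttman and Lingoes \cite{Lingoes}; see also \cite{AM}. Bilu and Linial \cite{BL} showed that a strict realization can need dimension $n/2$, and that almost every order needs dimension $(1/2-o(1))n$. Chatziafratis and Indyk \cite{CI} obtained a similar bound for triplet comparisons. A worst-case lower bound of $n-2$ was stated in \cite{AM}, but its proof was withdrawn following \cite{MRR}. We refer to \cite{MMRR} for recent work on orders of the edges of a graph.

These lower bounds concern unrestricted orders. In applications the order comes from points in a space of small dimension. In the localization and conformation experiments of \cite{LZL} it is computed from the true positions, precisely so that a nontrivial solution exists. One might hope that a nearly correct order needs only a few extra dimensions. This is what happens for numerical data, because changing one distance is a perturbation of rank two; see \cite{Alfakih,BFGRS} for such perturbations of EDMs. For triplet systems that are nearly satisfiable on a line, Arvanitakis, Chatziafratis and Luo \cite{ACL} proved a hardness of approximation result under the Unique Games Conjecture. We know of no earlier dimension bound that grows with $n$ for orders containing one error.

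Our starting point is the four-point example of \cite{LZL},
\[
D_{23}\ge D_{12}\ge D_{13}\ge D_{14}\ge D_{34}\ge D_{24}.
\]
Points on a line satisfy the first four inequalities, and the fifth causes crowding for $r=1$. One extra dimension repairs this example. We ask how many extra dimensions one wrong inequality can cost when $n$ is large.

\medskip
{\bf Our Contributions.} One wrong inequality can cost almost all dimensions. The results are as follows.
\begin{itemize}
\item For every large $n$ there is a ranking of $n$ collinear points in which one exchange of consecutive entries causes crowding for all $r<n-Cn^{3/4}\log^{1/4}n$ (Theorem \ref{thm-main}). Thus the bound $n-2$ of \cite{LZL} cannot be replaced by $(1-\varepsilon)n$, even for such orders.
\item For collinear points, the cost of an exchange is controlled by the ratio $\kappa$ of the two distances (Theorem \ref{thm-ratio}). Dimension $3$ suffices if $\kappa\le2$. For $\kappa\ge 2$, dimension $O(\kappa^{2/3}\log^{1/3}\kappa)$ suffices whatever $n$ is, and dimension $\Omega(\sqrt\kappa)$ can be necessary.
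\item For any $\varepsilon$-dense sample of a convex set with distinct distances, moving a pair of length $L$ to the end of the ranking causes crowding for all $r<L/(170\varepsilon)$ (Theorem \ref{thm-dense}). This covers the random square networks of \cite{LZL} as $n\to\infty$.
\end{itemize}
Counting arguments as in \cite{BL} do not apply here, since there are only $n^{O(n)}$ orders within one exchange of a collinear ranking. Our proof combines Golay's complementary sequences \cite{Golay} with an iteration modelled on Widman's hole-filling argument \cite{Widman}. We also use the familiar principle that a matrix close to the identity has large rank \cite{Alon}. The upper bounds use the screw lines of von Neumann and Schoenberg \cite{vNS}.

Section \ref{sec-2} states the problem and the main results. Section \ref{sec-3} draws consequences for three optimization models, and Section \ref{sec-4} concludes. Theorem \ref{thm-main} is proved in the Appendix.

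\medskip
{\bf Notations.} The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $e$ is the all-ones vector. The \emph{oscillation} of a function on a finite set is its maximum minus its minimum. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\section{Feasibility after One Ranking Error}\label{sec-2}

We first formulate the questions, then collect three tools, and then give the results.

\subsection{Statement of the Problem}

Let $\pi=((i_1,j_1),\dots,(i_m,j_m))$ be an order of all pairs from $\{1,\dots,n\}$. Following \cite{LZL}, let $F(\pi,r)$ be the feasible set of (\ref{edmoc}).

\begin{definition}
The \emph{crowding dimension} of $\pi$ is
\[
r^*(\pi)=\min\{r\ |\ F(\pi,r)\ne\{0\}\}.
\]
\end{definition}

By \cite{LZL}, $1\le r^*(\pi)\le n-2$ for $n\ge4$. A nonzero solution may have ties and coincident points. A lower bound on $r^*(\pi)$ therefore also holds for the nontrivial solutions of \cite{LZL} and for strict realizations.

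The \emph{ranking} of a finite set $X\subset\R^d$ with distinct distances lists its pairs by decreasing length. A \emph{transposition} exchanges two consecutive entries of an order. We consider two questions.
\begin{itemize}
\item[Q1:] How large can $r^*(\pi')$ be if $\pi'$ is one transposition away from the ranking of a collinear set?
\item[Q2:] Does one misplaced pair force a large dimension for ordinary point sets, such as random ones?
\end{itemize}
We index a feasible matrix by the points of $X$ and write its entries as $D(x,x')$. The word \emph{length} always refers to the original distance $\|x-x'\|$. The \emph{image} of $x$ is the corresponding point in a configuration in $\R^r$ that generates $D$.

\subsection{Preliminary Properties}

Moving one pair to a later position preserves every comparison in which that pair is not the longer one. This gives the following.

\begin{proposition}\label{prop-mono}
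Let $\pi'$ be obtained from the ranking of $X$ by moving one pair to a later position, and let $D\in F(\pi',r)$. If $\|x-x'\|<\|z-z'\|$ and $\{z,z'\}$ is not the moved pair, then $D(x,x')\le D(z,z')$.
\end{proposition}

We pass from distances to inner products by the identity
\begin{equation}\label{polar}
2\langle y-y',z-z'\rangle=\|y-z'\|^2+\|y'-z\|^2-\|y-z\|^2-\|y'-z'\|^2 .
\end{equation}
In particular, $|\langle y-y',z-z'\rangle|$ is at most the oscillation of the four squared distances on the right.

The next device turns one transposition into a comparison between two very different scales.

\begin{definition}
Let $0<\lambda\le1/10$. A \emph{trigger} consists of five real numbers $q_0<q_1<q_2<q_3<q_4$ with consecutive gaps
\[
\tfrac23\lambda,\qquad \tfrac23\lambda,\qquad \tfrac34,\qquad \tfrac34+\tfrac13\lambda .
\]
A finite set $X\subset\R$ containing a trigger is \emph{admissible} if every pair not contained in the trigger has length either exactly $\lambda$ or greater than $3/4$. Pairs of length $\lambda$ are called \emph{twins}.
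\end{definition}

An admissible set has repeated distances. By avoiding finitely many hyperplanes, we can move its points by arbitrarily small amounts, always less than $1/100$, so that all distances become distinct and all strict inequalities between them persist. We call the ranking of such a perturbed set \emph{a ranking of $X$}. Lengths will still be measured in the unperturbed set, and Proposition \ref{prop-mono} remains valid for them.

\begin{lemma}\label{lem-trigger}
Let $\pi$ be a ranking of an admissible set. Then $\{q_0,q_2\}$ immediately follows $\{q_2,q_3\}$ in $\pi$. Let $\pi'$ be obtained by moving $\{q_2,q_3\}$ to any later position. Let $D\in F(\pi',r)$, and define $\delta\ge0$ by $\delta^2=\max\{D(q_0,q_1),D(q_1,q_2)\}$. Then
\begin{itemize}
\item[(i)] $\delta^2\le D(x,x')\le4\delta^2$ for every twin $\{x,x'\}$;
\item[(ii)] $D(x,x')\le25\delta^2$ whenever $|x-x'|\le3/2$.
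\end{itemize}
\end{lemma}

\begin{proof}
The only pair of length $3/4$ is $\{q_2,q_3\}$. Among the shorter pairs, $\{q_0,q_2\}$ is the unique longest one. This proves the first claim, and shows that $D(q_2,q_3)\le D(q_0,q_2)$.

The triangle inequality gives $D(q_0,q_2)\le4\delta^2$. Since $\frac23\lambda<\lambda<\frac43\lambda$, Proposition \ref{prop-mono} gives (i). Next, $D(q_2,q_3)\le4\delta^2$ implies $D(q_1,q_3)\le9\delta^2$. The pair $\{q_3,q_4\}$ is shorter than $\{q_1,q_3\}$, so $D(q_3,q_4)\le9\delta^2$. Hence $D(q_2,q_4)\le25\delta^2$. As $q_4-q_2>3/2$, this proves (ii).
\end{proof}

For upper bounds we bend the line into a screw line \cite{vNS}.

\begin{lemma}\label{lem-screw}
Let $0<a<b$ and $\phi(t)=c_0t^2+\sum_{j=1}^kc_j(1-\cos\omega_jt)$ with all $c_j\ge0$. Suppose that $\phi$ is strictly increasing on $[0,a]$ and on $[b,\infty)$, and that $\phi(a)\ge\phi(b)$. If $\pi'$ is obtained from the ranking of a collinear set by a transposition of two pairs whose lengths have ratio $b/a$, then $r^*(\pi')\le2k+1$.
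\end{lemma}

\begin{proof}
Increase $c_0$ until $\phi(a)=\phi(b)$. Scale the set so that the two lengths are $a$ and $b$. No length lies strictly between them. Hence the nonzero matrix $D(x,x')=\phi(|x-x'|)$ respects the ranking and has equal entries at the two exchanged pairs. It therefore respects $\pi'$. It is generated by the points with coordinates
\[
\sqrt{c_0}\,x,\qquad \sqrt{c_j/2}\,\cos\omega_jx,\qquad \sqrt{c_j/2}\,\sin\omega_jx\qquad(j=1,\dots,k).\qedhere
\]
\end{proof}

\subsection{Main Results}

Our main theorem answers Q1 up to a lower order term.

\begin{theorem}[One Transposition]\label{thm-main}
For every sufficiently large $n$ there are $n$ points on a line with distinct distances, and a pair that is not last in their ranking $\pi$, with the following property. If $\pi'$ is obtained from $\pi$ by exchanging this pair with its successor, or more generally by moving it to any later position, then
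\[
r^*(\pi')\ge n-Cn^{3/4}\log^{1/4}n .
\]
\end{theorem}

The proof is given in the Appendix.

\medskip
{\bf Remark.} The collinear points satisfy $m-2$ of the $m-1$ inequalities of $\pi'$ strictly. If the pair is moved to the end, the exception is the last inequality, as in the four-point example. Moreover, deleting either point of the pair turns $\pi'$ into a collinear ranking. So adding one point can raise the crowding dimension from $1$ to $n-o(n)$, although it raises the embedding dimension of an EDM by at most one.

\medskip
The exchanged pairs in Theorem \ref{thm-main} are consecutive in rank but far apart in length. The next theorem shows that this cannot be avoided.

\begin{theorem}[Bounded Ratio]\label{thm-ratio}
For $\kappa>1$, let $R(\kappa)$ be the supremum of $r^*(\pi')$ over all orders $\pi'$ obtained from the ranking of a finite collinear set by a transposition of two pairs whose lengths have ratio at most $\kappa$. Then
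\begin{itemize}
\item[(i)] $R(2)\le3$;
\item[(ii)] $R(\kappa)\le C\kappa^{2/3}\log^{1/3}\kappa$ for $\kappa\ge2$;
\item[(iii)] $R(\kappa)\ge\lfloor\sqrt\kappa/60\rfloor$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let the ratio be $\kappa\in(1,2]$. For $0<s\le8$ put $\phi_s(t)=t^2+2s(1-\cos t)$. Since $8<3\pi$, the derivative $2(t+s\sin t)$ is positive for all $t>0$ outside $(\pi,2\pi)$. On $(\pi,2\pi)$ it is strictly convex, so it is negative on at most one interval $(a_s,b_s)$. This interval is nonempty for $s=8$, because
\[
\phi_8(\pi)=\pi^2+32>4\pi^2=\phi_8(2\pi).
\]
As $s$ decreases, it shrinks continuously to a point. If $\kappa\le b_8/a_8$, choose $s$ with $b_s/a_s=\kappa$ and apply Lemma \ref{lem-screw}. Otherwise choose $a$ with $[a_8,b_8]\subset[a,\kappa a]\subset[\pi,2\pi]$. Then $\phi_8(a)\ge\phi_8(\pi)>\phi_8(2\pi)\ge\phi_8(\kappa a)$, and the lemma applies again.

(ii) By (i), it suffices to treat a ratio equal to $\kappa\ge2$. We first use infinitely many frequencies and then sample them.

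Let $E$ be the fourfold convolution of the indicator function of $[-\frac14,\frac14]$, normalized by $E(0)=1$. It vanishes on $[1,\infty)$ and equals $1-6t^2+6t^3$ on $[0,\frac12]$. Also
\[
E(t)=\int_0^\infty\cos(\xi t)f(\xi)\,d\xi ,
\]
where $f$ is the probability density proportional to $\xi^{-4}\sin^4(\xi/4)$. In particular $f(\xi)\le C(1+\xi)^{-4}$.

Put $\omega=1.8\kappa$ and $\psi(t)=E(t)\cos\omega t$. On $[0,1/\kappa]$ we have $E\ge\frac14$ and $-2\le E'\le0$. Thus $\psi'=E'\cos\omega t-\omega E\sin\omega t$ is nonpositive when $0\le\omega t\le\pi/2$. When $\pi/2\le\omega t\le1.8$, it is at most $2(0.23)-3.6(0.25)(0.97)<0$. Therefore
\begin{equation}\label{psi}
\psi'\le0\ \hbox{ on }[0,1/\kappa],\qquad \psi(1/\kappa)<-\tfrac1{20},\qquad \psi=0\ \hbox{ on }[1,\infty).
\end{equation}

Let $k$ be a large integer. The intervals $I_i=[\frac k{i+1}-1,\frac ki-1]$, $1\le i\le k-1$, tile $[0,k-1]$. Put $w_i=\int_{I_i}f$ and $w_0=\int_{k-1}^\infty f$. The bound on $f$ gives $w_i|I_i|\le C/k^2$ for $i\ge1$. Choose independent $\xi_i\in I_i$ with densities $f/w_i$, and set
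\[
\widetilde E(t)=w_0+\sum_{i=1}^{k-1}w_i\cos\xi_it,\qquad G=\widetilde E-E .
\]
For $t\ge0$, the derivative of $\xi\sin\xi t$ in $\xi$ has absolute value at most $2\xi t$. Hence every outcome satisfies $G(0)=0$ and
\begin{equation}\label{Gprime}
|G'(t)|\le\sum_{i=1}^{k-1}w_i|I_i|\frac{2kt}i+t\int_{k-1}^\infty\xi^2f(\xi)\,d\xi\le\frac{Ct\log k}k .
\end{equation}
Fix $t>0$. The mean of $G(t)/t$ is $t^{-1}\int_{k-1}^\infty(1-\cos\xi t)f(\xi)\,d\xi=O(k^{-2})$. Each of its $k-1$ independent terms ranges over an interval of length at most $C/k^2$. By Hoeffding's inequality \cite{Hoeffding}, a deviation from the mean larger than $s$ has probability at most $2\exp(-ck^3s^2)$. A union bound gives an outcome for which
\begin{equation}\label{Gbound}
|G(t)|\le Ctk^{-3/2}\sqrt{\log k}
\end{equation}
at all $k^4$ multiples of $k^{-2}$ in $(0,k^2]$. By (\ref{Gprime}), the derivative of $G(t)/t$ is bounded by an absolute constant. For $t\ge k^2$ we have $|G(t)|\le2\le2t/k^2$. So (\ref{Gbound}) holds for all $t>0$, with a larger $C$.

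Put $\widetilde\psi(t)=\widetilde E(t)\cos\omega t$, and take $k=\lceil C_1\kappa^{2/3}\log^{1/3}\kappa\rceil$ with $C_1$ a large constant. Then (\ref{Gprime}) and (\ref{Gbound}) give
\[
|\widetilde\psi'(t)-\psi'(t)|\le|G'(t)|+\omega|G(t)|\le t/30,\qquad |\widetilde\psi(t)-\psi(t)|\le t^2/60 .
\]
The function $\phi(t)=1-\widetilde\psi(t)+t^2/30$ has the form required in Lemma \ref{lem-screw}, with the $2k-1$ frequencies $\omega$ and $\omega\pm\xi_i$. By (\ref{psi}) it is strictly increasing on $[0,1/\kappa]$ and on $[1,\infty)$, and $\phi(1/\kappa)>\frac{21}{20}\ge\phi(1)$. Hence $r^*(\pi')\le4k-1$.

(iii) We may assume $N:=\lfloor\sqrt\kappa/60\rfloor\ge2$. Put $\lambda=1/\kappa$ and $H=\lfloor N\kappa/4\rfloor\ge N\kappa/5$. For $1\le j\le H$, let $s_j=1+\lambda j/N\le5/4$, and let the $j$th piece consist of the twins $\{is_j,is_j+\lambda\}$, $1\le i\le N$. Place a trigger and translates of these pieces in a row, with gaps of length $1$. The resulting set is admissible. Exchange $\{q_2,q_3\}$ and $\{q_0,q_2\}$. Their ratio is $9\kappa/16$, and it stays below $\kappa$ under a small perturbation.

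Let $D$ be a nonzero feasible matrix. Neighbouring points of the set are at most $3/2$ apart, so $\delta>0$ by Lemma \ref{lem-trigger}(ii). Scale $D$ so that $\delta=1$. For $1\le\ell<N$, consider the pairs in the $j$th piece that join twins whose indices differ by $\ell$. Their lengths lie in $I_{j\ell}=[\ell s_j-\lambda,\ell s_j+\lambda]$. Their entries in $D$ are at most $25N^2$, by Lemma \ref{lem-trigger}(ii) and the triangle inequality. Let $v_{j\ell}$ be the oscillation of $D$ on these pairs.

If $t\in I_{j\ell}$, then $t/2\le\ell\le2t$. For each such $\ell$, at most $2N/\ell+1\le6N/t$ values of $j$ are possible. So no point lies in more than $12N$ of the intervals. Colouring greedily from left to right splits them into at most $12N$ families of disjoint intervals. By Proposition \ref{prop-mono}, the oscillations in one family add up to at most $25N^2$. Hence some $j$ satisfies
\[
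\sum_\ell v_{j\ell}\le\frac{300N^3}H\le\frac{1500N^2}\kappa\le\frac5{12}.
\]
Let $u_i$ be the difference of the two images of the $i$th twin of this piece. Then $\|u_i\|^2\ge1$ by Lemma \ref{lem-trigger}(i), and $\sum_{i'\ne i}|\langle u_i,u_{i'}\rangle|\le5/6$ by (\ref{polar}). The Gram matrix of $u_1,\dots,u_N$ is strictly diagonally dominant, so the embedding dimension is at least $N$.
\end{proof}

By (ii), a transposition in a collinear ranking can force dimension $\Omega(n)$ only if its ratio is $\Omega(n^{3/2}/\sqrt{\log n})$.

We now turn to Q2. We consider a pair that is ranked last, as happens when one missing measurement is recorded as zero.

\begin{theorem}[Dense Samples]\label{thm-dense}
Let $X$ be a finite subset of a convex set $\Omega\subset\R^d$, with distinct distances, such that every point of $\Omega$ is within $\varepsilon$ of $X$. Let $\pi'$ be obtained from the ranking of $X$ by moving a pair of length $L$ to the end. Then $r^*(\pi')\ge L/(170\varepsilon)$.
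\end{theorem}

\begin{proof}
We may assume $L\ge170\varepsilon$. Let the pair be $\{x,x'\}$, and put $k=\lfloor L/(10\varepsilon)\rfloor$. Let $\gamma(t)$ be the point of the segment $[x,x']$ at distance $t$ from $x$. Choose $z\in X$ within $\varepsilon$ of $\gamma(3\varepsilon/2)$, so that $z\ne x,x'$. Choose $p_j\in X$ within $\varepsilon$ of $\gamma(5\varepsilon j)$ for $0\le j\le k$. The length $\|p_i-p_j\|$ is within $2\varepsilon$ of $5\varepsilon|i-j|$. So for $i\ne j$,
\[
\|z-x\|\le\tfrac52\varepsilon<\|p_i-p_j\|<L-\tfrac52\varepsilon\le\|z-x'\|.
\]

Let $D\in F(\pi',r)$ be nonzero. Since $D(x,x')\le D(z,x)$, the triangle inequality gives $D(z,x')\le4D(z,x)$. Suppose $D(z,x)=0$. By Proposition \ref{prop-mono}, $D$ then vanishes on all pairs of length at most $3\varepsilon$. These pairs connect $X$, by convexity and density, so $D=0$, a contradiction. We may therefore scale $D$ so that $D(z,x)=1$. Then $D_{ij}:=D(p_i,p_j)$ lies in $[1,4]$ for $i\ne j$.

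Let $a_\ell$ and $b_\ell$ be the minimum and maximum of $D_{ij}$ over $|i-j|=\ell$. Proposition \ref{prop-mono} gives
\[
0=a_0=b_0\le a_1\le b_1\le\dots\le a_k\le b_k\le4 .
\]
Let $y_j$ be the image of $p_j$, and put $u_j=y_j-y_{j-1}$. If $j-i=\ell\ge1$, then
\[
2\langle u_i,u_j\rangle=(D_{i-1,j}-D_{ij})-(D_{i-1,j-1}-D_{i,j-1}),
\]
and both brackets lie in $[0,b_{\ell+1}-a_{\ell-1}]$. Splitting $\ell$ into residue classes modulo $3$ shows that $\sum_{\ell=1}^{k-1}(b_{\ell+1}-a_{\ell-1})\le12$. The Gram matrix of $u_1,\dots,u_k$ therefore has absolute row sums at most $4+12=16$, and trace at least $k$. Its rank is at least $k/16\ge L/(170\varepsilon)$.
\end{proof}

\begin{corollary}\label{cor-random}
Fix $d$, and let $X$ consist of $n$ independent uniform points in $[0,1]^d$. There is $c_d>0$ such that, with probability tending to one, the following holds for all pairs at once. If a pair of length $L$ is moved to the end of the ranking, the resulting order has crowding dimension at least $c_dL(n/\log n)^{1/d}$.
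\end{corollary}

\begin{proof}
Divide the cube into $\lfloor(n/(2\log n))^{1/d}\rfloor^d$ equal subcubes. Each is empty with probability at most $n^{-2}$. If none is empty, Theorem \ref{thm-dense} applies with $\varepsilon$ equal to their diameter.
\end{proof}

{\bf Remark.} The order of magnitude $L/\varepsilon$ in Theorem \ref{thm-dense} cannot be improved in general. For the two endpoints of $n$ nearly equally spaced points on a line, $L/\varepsilon$ is of order $n$, while $r^*(\pi')\le n-2$.

\section{Consequences for the Optimization Models}\label{sec-3}

Besides (\ref{edmoc}), we consider the convex model of Li and Qi \cite{LiQi}, which omits the bound on the dimension, and the penalty problem of \cite{LZL},
\begin{equation}\label{penalty}
\begin{array}{ll}
\min_{D=D^T} & \frac12\|D-\Delta\|^2+\rho g(D)\\[2pt]
\hbox{s.t.} & {\rm diag}(D)=0,\quad D_{i_1j_1}\ge\dots\ge D_{i_mj_m}.
\end{array}
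\end{equation}
Here $\rho>0$. With $J=I-ee^T/n$, the penalty $g(D)$ is half the squared distance from $D$ to the symmetric matrices $Z$ for which $-JZJ$ is positive semidefinite of rank at most $r$. The three models respond very differently to the example of Theorem \ref{thm-main}.

\begin{proposition}\label{prop-models}
Let $\Delta$ be the EDM of the collinear points constructed for Theorem \ref{thm-main}. Let the constraints be given by the transposed order $\pi'$, and let $1\le r<r^*(\pi')$. Then $\|\Delta\|\ge cn^3$, and
\begin{itemize}
\item[(i)] the only solution of (\ref{edmoc}) is $0$;
\item[(ii)] the solution of the convex model has embedding dimension at least $n-Cn^{3/4}\log^{1/4}n$;
\item[(iii)] every global minimizer $D_\rho$ of (\ref{penalty}) satisfies $\|D_\rho-\Delta\|\le\sqrt{1+\rho}$.
\end{itemize}
\end{proposition}

\begin{proof}
The set contains at least $n/2$ points that are pairwise at least $1/2$ apart, which gives the bound on $\|\Delta\|$. Part (i) holds by the definition of $r^*$. For (ii), a small positive multiple of $ee^T-I$ is feasible and is closer to $\Delta$ than $0$ is. So the solution is nonzero, and Theorem \ref{thm-main} applies.

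For (iii), form $\Delta'$ from $\Delta$ by lowering the entry of $\{q_2,q_3\}$ to that of $\{q_0,q_2\}$. The change is less than $0.6$, so $\|\Delta'-\Delta\|\le1$. The matrix $\Delta'$ is feasible for (\ref{penalty}), and $g(\Delta')\le\frac12$ because $g(\Delta)=0$. Hence the optimal value is at most $(1+\rho)/2$.
\end{proof}

{\bf Remark.} By (iii), the penalty parameter must be $\Omega(n^6)$ before $D_\rho$ comes within $\|\Delta\|/2$ of the solution of (\ref{edmoc}). For $\rho=o(n^6)$ it recovers the true distances with relative error $o(1)$. On this example, this supports the suggestion in \cite{LZL} to use the penalty problem when crowding occurs.

\section{Conclusions}\label{sec-4}

We showed that the feasibility bound $n-2$ for EDMOC is asymptotically optimal already at one transposition from a collinear ranking. We also bounded the cost of such a transposition in terms of the ratio of the exchanged distances, and showed that ranking one long pair last forces polynomial dimension for random samples of a cube. Our constants are large, and the results should be read asymptotically.

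Three questions remain open. We do not know whether one transposition can force exactly $n-2$ dimensions. The exponents $1/2$ and $2/3$ in Theorem \ref{thm-ratio} do not match. Finally, Lemma \ref{lem-screw} is special to the line, and we do not know the cost of exchanging two nearly equal distances in the ranking of a planar set.

\appendix
\section{Roadmap and Proof of Theorem \ref{thm-main}}

The set has three kinds of pieces: a trigger, a ruler and some windows. The \emph{ruler} contains almost all points. It is nearly an arithmetic progression, and every $b$th point has a twin partner. The trigger forces the two images of each twin apart.

Suppose for a moment that the distances between images of ruler points depended only on the difference of their indices. Then the vector joining the images of a twin would be orthogonal to the affine hull of all the other images. No affine dependency could involve the twin. Every dependency could be shifted until it involves a twin, except near the end of the ruler. The images would thus be almost affinely independent.

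The \emph{windows} supply an approximate form of this invariance. They come in $O(\log n)$ levels. For each $\ell$, their lengths enclose the ruler lengths near $\ell$ in nested intervals. Positive semidefiniteness halves the total variation of $D$ across these intervals from one level to the next, up to an additive error. Lemma \ref{lem-count} provides the exact cancellation needed for this, Lemma \ref{lem-squeeze} carries out the iteration, and Lemma \ref{lem-rank} makes the shifting argument quantitative.

\medskip
{\bf Parameters.} For large $n$ put
\[
b=\lceil(n/\log n)^{1/4}\rceil,\qquad p=\lceil n^{1/4}\log^{3/4}n\rceil,\qquad K=\lceil5\log_2(2n)\rceil .
\]
Let $h$ be the least power of two with $2ph\ge n$. Let $N$ be the largest integer with
\begin{equation}\label{count}
5+N+\lfloor N/b\rfloor+32hK\le n .
\end{equation}
The two sides of (\ref{count}) differ by at most one. For large $n$ we have $2p\le h<n/p$, and therefore
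\begin{equation}\label{loss}
n-N=O(n^{3/4}\log^{1/4}n),\qquad 2p+1\le N\le2ph .
\end{equation}
Finally put
\[
M=4ph,\qquad \eta_k=(4M)^{-k-1}\ \ (k\ge1),\qquad \theta=\eta_{K+1}/N^2,\qquad \lambda=\theta/2 .
\]

{\bf The ruler.} Let $T$ be the set of multiples of $b$ in $\{1,\dots,N\}$. The ruler consists of
\[
z_i=i+\theta i^2\quad(1\le i\le N),\qquad z_t'=z_t+\lambda\quad(t\in T).
\]
Put $Z_i=\{z_i,z_i'\}$ if $i\in T$, and $Z_i=\{z_i\}$ otherwise. A \emph{ruler pair of span} $\ell\ge1$ is a pair in some $Z_i\times Z_{i+\ell}$. Its length is within $\theta/2$ of $\ell+\theta\ell(2i+\ell)$, and so lies in $(\ell,\ell+\eta_{K+1})$.

\medskip
{\bf The windows.} Since $h$ is a power of two, there are $P,Q\in\{-1,1\}^h$ with
\begin{equation}\label{golay}
\sum_{i=1}^{h-d}(P_iP_{i+d}+Q_iQ_{i+d})=0\qquad(1\le d<h).
\end{equation}
They arise from $P=Q=(1)$ by repeatedly replacing $P$ and $Q$ with the concatenations $(P,Q)$ and $(P,-Q)$ \cite{Golay}. Let
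\[
S_1=\{-p(h-1),\dots,-2p,-p,0\},\qquad S_2=\{1,2,\dots,h\},\qquad S=S_1\cup S_2 .
\]
We define eight sign patterns $\sigma:S\to\{-1,1\}$. Choose one of $P,Q$, write it along both $S_1$ and $S_2$ in increasing order, and multiply each of the two copies by either sign. For a pattern $\sigma$ and $s\in S$, put
\[
\alpha_s=2s+\frac{1-\sigma_s}2,\qquad \beta_s=2s+\frac{1+\sigma_s}2 ,
\]
so that $\{\alpha_s,\beta_s\}=\{2s,2s+1\}$. For $1\le k\le K$, the \emph{window} of level $k$ and pattern $\sigma$ consists of the $4h$ points
\[
A_s=(1+\eta_k)\alpha_s,\qquad B_s=(1+\eta_k)\beta_s+2M\eta_k\qquad(s\in S).
\]
We call $\alpha_s$ and $\beta_s$ the \emph{sites} of these points. For $s<s'$, the pairs $(A_s,A_{s'})$, $(B_s,B_{s'})$, $(A_s,B_{s'})$, $(B_s,A_{s'})$ in one window have \emph{types} $AA$, $BB$, $AB$, $BA$, respectively. The \emph{span} of such a pair is the difference of its sites, an integer $\ell$ with $1\le\ell\le M$. Its length is
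\begin{equation}\label{lengths}
\begin{array}{ll}
\ell+\ell\eta_k&\hbox{for types $AA$ and $BB$},\\
\ell+(\ell+2M)\eta_k&\hbox{for type $AB$},\\
\ell+(\ell-2M)\eta_k&\hbox{for type $BA$}.
\end{array}
\end{equation}
Every length within a window, including $|A_s-B_s|$, is within $3M\eta_1<1/40$ of the distance between the sites.

\medskip
{\bf The set $X$.} Place translates of a trigger, the ruler and the $8K$ windows in a row, with gaps of length $1$. If (\ref{count}) is strict, append one more point after a gap of length $1$. The resulting set $X$ has $n$ points and is admissible. Its twins are the pairs $\{z_t,z_t'\}$.

Let $\pi$ be a ranking of $X$, and let $\pi'$ be obtained by moving $\{q_2,q_3\}$ to any later position. From now on, fix a nonzero $D\in F(\pi',r)$, and let $\delta$ be as in Lemma \ref{lem-trigger}.

Neighbouring points of $X$ are at most $2p$ apart, while $z_{2p+1}-z_1>2p$. Lemma \ref{lem-trigger}(ii) and the triangle inequality give $D(z_1,z_{2p+1})\le(10p\delta)^2$. By Proposition \ref{prop-mono}, the same bound holds for any two neighbouring points. So all entries of $D$ are at most $(10pn\delta)^2$. In particular $\delta>0$, and we scale $D$ so that
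\begin{equation}\label{normal}
\delta=1,\qquad \max_{x,x'}D(x,x')\le100p^2n^2 .
\end{equation}

\begin{lemma}\label{lem-count}
In the eight windows of one level, the number of pairs of a given type and span $\ell$ is a number $\mu(\ell)$ that depends on neither the type nor the level. Moreover, $\mu(\ell)\ge h/(2p)$ for $1\le\ell\le2ph$.
\end{lemma}

\begin{proof}
For $d\ge1$, let $\nu(d)$ be the number of pairs $s,s'\in S$ with $s'-s=d$. Put $\nu(0)=0$. Fix $d\ge1$ and consider the $8\nu(d)$ triples $(\sigma,s,s')$ with $s'-s=d$.

The sums of $\sigma_s$ and of $\sigma_{s'}$ over these triples vanish, because the patterns are closed under negation. The sum of $\sigma_s\sigma_{s'}$ vanishes too. Indeed, pairs inside $S_1$ or inside $S_2$ contribute zero by (\ref{golay}), and the other pairs cancel when the sign on $S_2$ is reversed. Hence each of the four values of $(\sigma_s,\sigma_{s'})$ occurs exactly $2\nu(d)$ times. For each type, these four values give the spans $2d-1,2d,2d,2d+1$ in some order. Therefore, for every type,
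\[
\mu(2d)=4\nu(d),\qquad \mu(2d-1)=2\nu(d-1)+2\nu(d).
\]

If $d\le h/2$, the pairs inside $S_2$ give $\nu(d)\ge h/2$. If $h/2<d\le ph$, every $s'\in\{1,\dots,h/2\}$ with $s'\equiv d\pmod p$ has $s'-d\in S_1$. In both cases $\nu(d)\ge\lfloor h/(2p)\rfloor$. Since $h\ge2p$, we get $\mu(\ell)\ge2\nu(\lceil\ell/2\rceil)\ge h/(2p)$.
\end{proof}

For $1\le\ell<N$, let $v_\ell$ be the oscillation of $D$ on the ruler pairs of span $\ell$. Put $V=\sum_{\ell=1}^{N-1}v_\ell$.

\begin{lemma}\label{lem-squeeze}
We have $V\le1000p$.
\end{lemma}

\begin{proof}
Let $\Sigma_k^{AA}$, $\Sigma_k^{BB}$, $\Sigma_k^{AB}$, $\Sigma_k^{BA}$ be the sums of $D$ over the pairs of the given type in the eight windows of level $k$. Put $W_k=\Sigma_k^{AB}-\Sigma_k^{BA}$.

Write $y(x)$ for the image of $x$. In any one window, (\ref{polar}) gives
\begin{align*}
0&\le\Big\|\sum_{s\in S}\big(y(B_s)-y(A_s)\big)\Big\|^2\\
&=\sum_sD(A_s,B_s)+\sum_{s<s'}\big[D(A_s,B_{s'})+D(B_s,A_{s'})\big]\\
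&\qquad-\sum_{s<s'}\big[D(A_s,A_{s'})+D(B_s,B_{s'})\big].
\end{align*}
The first sum has $2h$ terms, each at most $25$ by Lemma \ref{lem-trigger}(ii). Adding over the eight windows, we obtain
\begin{equation}\label{psd}
\Sigma_k^{AA}+\Sigma_k^{BB}\le\Sigma_k^{AB}+\Sigma_k^{BA}+400h .
\end{equation}

Let $k<K$, and compare pairs of one span $\ell$ by means of (\ref{lengths}). We have $(\ell+2M)\eta_{k+1}\le\frac34\eta_k<\ell\eta_k$. So the $AB$ pairs of level $k+1$ are shorter than the $AA$ and $BB$ pairs of level $k$. Since $\ell-2M<0$, the $BA$ pairs of level $k+1$ are longer than those of level $k$. By Lemma \ref{lem-count}, each of these classes has exactly $\mu(\ell)$ members. Proposition \ref{prop-mono} can therefore be applied term by term, and gives
\[
2\Sigma_{k+1}^{AB}\le\Sigma_k^{AA}+\Sigma_k^{BB},\qquad \Sigma_{k+1}^{BA}\ge\Sigma_k^{BA}.
\]
Together with (\ref{psd}), this yields
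\[
W_{k+1}\le\tfrac12W_k+200h .
\]
By (\ref{normal}), $W_1\le8\binom{2h}2\cdot100p^2n^2\le1600h^2p^2n^2$. Since $2^K\ge32n^5$ and $h,p\le n$,
\[
W_K\le2^{1-K}W_1+400h\le500h .
\]

At level $K$, the $AB$ pairs of span $\ell$ are longer than the $BA$ pairs of span $\ell$. If $\ell<N$, the lengths of all ruler pairs of span $\ell$ lie strictly between the two. Thus span $\ell$ contributes at least $\mu(\ell)v_\ell$ to $W_K$ if $\ell<N$, and a nonnegative amount otherwise. By Lemma \ref{lem-count} and (\ref{loss}), $W_K\ge hV/(2p)$. The claim follows.
\end{proof}

\begin{lemma}\label{lem-rank}
We have $r\ge N-b-1-20b^2V$.
\end{lemma}

\begin{proof}
Let $y_i$ and $y_t'$ be the images of $z_i$ and $z_t'$. Put $Y=[y_1,\dots,y_N]\in\R^{r\times N}$ and $D_{ij}=D(z_i,z_j)$. For $i\ne j$, let $o_{ij}$ be the oscillation of $D$ on $Z_i\times Z_j$.

The number $\ell+\theta\ell(2i+\ell)$ grows by at least $2\theta$ when $i$ grows by one. So every pair in $Z_i\times Z_{i+\ell}$ is shorter than every pair in $Z_{i+1}\times Z_{i+1+\ell}$. Applying Proposition \ref{prop-mono} and telescoping for each span $\ell$, we get
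\begin{equation}\label{tele}
\sum_{i<j}o_{ij}\le V,\qquad \sum_{1\le i<j\le N-a}|D_{i+a,j+a}-D_{ij}|\le aV\quad(a\ge0).
\end{equation}

We first show that an approximate affine dependency has little weight at the twins. Let $T_0=\{t\in T\ |\ \sum_{j\ne t}o_{tj}\le1\}$. By (\ref{tele}), $|T\setminus T_0|\le2V$. Put $u_t=y_t-y_t'$. Lemma \ref{lem-trigger}(i) gives $1\le\|u_t\|^2\le4$, and (\ref{polar}) gives $|\langle u_s,u_t\rangle|\le o_{st}$ for $s\ne t$. The Gram matrix of $(u_t)_{t\in T_0}$ has absolute row sums at most $5$, so
\begin{equation}\label{bessel}
\sum_{t\in T_0}\langle u_t,\xi\rangle^2\le5\|\xi\|^2\qquad(\xi\in\R^r).
\end{equation}
For $t\in T_0$, define $f_t\in\R^N$ by $(f_t)_t=0$ and $(f_t)_j=D(z_t',z_j)-D(z_t,z_j)$ for $j\ne t$. Then $|(f_t)_j|\le o_{tj}\le1$, so $\sum_{t\in T_0}\|f_t\|^2\le2V$. If $w\in\R^N$ and $e^Tw=0$, then
\[
2\langle u_t,Yw\rangle=\sum_jw_j\big(\|y_j-y_t'\|^2-\|y_j-y_t\|^2\big)=w_t\|u_t\|^2+\langle f_t,w\rangle .
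\]
Hence $w_t^2\le8\langle u_t,Yw\rangle^2+2\langle f_t,w\rangle^2$. With (\ref{bessel}) this gives
\begin{equation}\label{twins}
\sum_{t\in T_0}w_t^2\le40\|Yw\|^2+2\sum_{t\in T_0}\langle f_t,w\rangle^2\qquad(e^Tw=0).
\end{equation}

We now shift the exact dependencies. The space
\[
\mathcal L=\{w\in\R^N\ |\ e^Tw=0,\ Yw=0,\ w_i=0\hbox{ for }i>N-b\}
\]
has dimension $k\ge N-b-1-r$. Let $w^1,\dots,w^k$ be an orthonormal basis of $\mathcal L$. Let $\Pi=\sum_\gamma w^\gamma(w^\gamma)^T$ be the orthogonal projection onto $\mathcal L$, so that $|\Pi_{ij}|\le1$. For $0\le a<b$, let $\tau_aw$ be $w$ shifted $a$ places to the right. The vectors $\tau_aw^\gamma$ are again orthonormal and have zero sum.

For a vector with zero sum, $\|Yw\|^2=-\sum_{i<j}w_iw_jD_{ij}$. Since $Yw^\gamma=0$, (\ref{tele}) gives
\[
\sum_\gamma\|Y\tau_aw^\gamma\|^2=-\sum_{i<j\le N-b}\Pi_{ij}(D_{i+a,j+a}-D_{ij})\le aV .
\]
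Apply (\ref{twins}) to each $\tau_aw^\gamma$ and add, using $\sum_\gamma\langle f_t,\tau_aw^\gamma\rangle^2\le\|f_t\|^2$. For $t\in T\setminus T_0$, use $\Pi_{t-a,t-a}\le1$ instead. We obtain
\[
\sum_{t\in T}\Pi_{t-a,t-a}\le40aV+4V+2V .
\]
Every index $i\le N-b$ equals $t-a$ for some $t\in T$ and $0\le a<b$. Summing over $a$ gives
\[
k={\rm tr}\,\Pi\le\big(20b(b-1)+6b\big)V\le20b^2V .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-main}]
Take the perturbation of $X$ whose ranking is $\pi$, together with the pair $\{q_2,q_3\}$. This pair is not last, by Lemma \ref{lem-trigger}. If $F(\pi',r)$ contains a nonzero matrix, Lemmas \ref{lem-squeeze} and \ref{lem-rank} give
\[
r\ge N-b-1-20000\,b^2p .
\]
By the choice of $b$ and $p$, we have $b^2p=O(n^{3/4}\log^{1/4}n)$. Together with (\ref{loss}), this gives $r\ge n-Cn^{3/4}\log^{1/4}n$.
\end{proof}

\end{document}
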